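\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\noindent{\Large \textbf{Feige's inequality for Winsorized sums: every tooth of the binomial sawtooth is a sharp bound}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: Take $n$ independent non-negative random variables with means at most one, and lower the $m-1$ largest values to the $m$-th largest. We prove that, for $\delta\geq 1$, the resulting sum is less than $n+\delta$ with probability at least $\Prob(\mathrm{Bin}(n,m/(n+\delta))<m)$, and we determine the case of equality. For $m=1$ this is Feige's inequality. For $\delta=1$ and $m=1,2,3,\dots$, the best constants independent of $n$ are $1/e,\ 3/e^2,\ 17/(2e^3),\dots$, and they tend to $1/2$. We also find the sharp bound for every $\delta>0$ when the variables take no values in $(0,1)$.

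\section{Introduction}

In this note, we extend an inequality conjectured by Feige \cite{fei}. If $X_1,\dots,X_n$ are independent and non-negative, with means at most one, then
\begin{equation}\label{feige}
\Prob(X_1+\dots+X_n<n+1)\geq \left(\frac{n}{n+1}\right)^n>\frac1e .
\end{equation}

After a series of partial results (see \cite{fei,elt,he,gar,guo}), this was proved in \cite{fu} and \cite{nie} by means of a theorem of Vlassis and Thomas \cite{vt}. Ling \cite{ling} then proved Samuels' conjecture, which covers all thresholds and unequal means; see also \cite{han,mil}, and \cite{chi} for identically distributed variables.

Our starting point is the earlier note of Egozcue and Fuentes Garc\'{\i}a \cite{ego}, where each $X_i$ equals $1/p$ with probability $p$ and $0$ otherwise. Write
\[
F_{n,m}(p)=\sum_{k=0}^{m}\binom nk p^k(1-p)^{n-k}.
\]
For these variables, the probability in (\ref{feige}) is a sawtooth function $f(p)$. Its $m$-th tooth, $1\leq m\leq n$, is the graph of $F_{n,m-1}$ over $\frac{m-1}{n+1}<p\leq\frac{m}{n+1}$, and the lowest point of that tooth has height
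\[
h(n,m)=F_{n,m-1}\left(\frac m{n+1}\right).
\]
It is shown in \cite{ego} that these heights increase with $m$ (see also \cite{arab}). The first one is the sharp constant in (\ref{feige}). We ask what the others mean. Is each of them also the sharp constant of an inequality for all independent variables?

The variables of the $m$-th tooth take the value $(n+1)/m$, so one might try to impose this as an upper bound. That does not improve the constant $1/e$. Let $k$ of the variables take the values $0$ and $k+1$, with mean one, and let the others equal $1$. They satisfy the upper bound when $n$ is large, and the probability in (\ref{feige}) is $(k/(k+1))^k$.

The right cap is read from the sample. Let $X_{[1]}\geq\dots\geq X_{[n]}$ be the ordered values, and define the Winsorized sum
\[
W_m=\sum_{i=1}^n\min\{X_i,X_{[m]}\}=mX_{[m]}+\sum_{j>m}X_{[j]} .
\]
Thus $W_1\geq W_2\geq\dots\geq W_n$, and $W_1$ is the ordinary sum.\footnote{If the $X_i$ are lifetimes, $W_m$ is the total time on test when the test stops at failure number $n+1-m$; see \cite{eps}.}

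\begin{proposition}\label{p1}
Let $1\leq m\leq n$, and let $X_1,\dots,X_n$ be independent non-negative random variables with $\mathbb E[X_i]\leq 1$.
\begin{enumerate}
\item[(a)] For every $\lambda\geq n+1$,
\[
\Prob(W_m<\lambda)\geq F_{n,m-1}(m/\lambda).
\]
\item[(b)] More generally, for every $\lambda>m$, with $\rho=\min\left\{1,\frac{\lambda-m}{n+1-m}\right\}$,
\[
\Prob\Big(mX_{[m]}+\rho\sum_{j>m}X_{[j]}<\lambda\Big)\geq F_{n,m-1}(m/\lambda).
\]
\end{enumerate}
In both parts, equality holds if and only if every $X_i$ equals $\lambda/m$ with probability $m/\lambda$, and $0$ otherwise.
\end{proposition}

Taking $\lambda=m/p$ answers our question at every point of every tooth:
\[
f(p)=\min\Prob(W_m<m/p),\qquad \frac{m-1}{n+1}<p\leq\frac{m}{n+1},\quad 1\leq m\leq n,
\]
where the minimum is over all independent non-negative variables with means at most one. The case $m=1$ of part (a) is the sharp bound of \cite{fu}, and the case $m=n$ follows from Markov's inequality. To our knowledge the cases $1<m<n$ are new. The results quoted above, applied through $W_m\leq W_1$, give only the bound for $m=1$.

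\begin{proof}
Since $\rho=1$ when $\lambda\geq n+1$, it is enough to prove (b). For $x\in[0,\infty)^n$, put
\[
T(x)=mx_{[m]}+\rho\sum_{j>m}x_{[j]},\qquad \alpha=1-F_{n,m-1}(m/\lambda)\in(0,1).
\]
We must show that $\Prob(T(X)\geq\lambda)\leq\alpha$. Let $V$ be the set of vectors with $m$ coordinates equal to $\lambda/m$ and the rest equal to $0$.

\medskip\noindent\emph{Step 1: Gaffke's statistic.}
Let $(D_0,\dots,D_n)$ be uniformly distributed on the standard simplex, and set
\[
K(x)=\Prob(x_1D_1+\dots+x_nD_n\leq 1).
\]
We use the following theorem, conjectured by Gaffke \cite{gaf} and proved in \cite[Theorem 1]{vt} (see also \cite[Theorem 2.1]{fu}). If $X_1,\dots,X_n$ are independent and non-negative with $\mathbb E[X_i]\leq1$, then
\begin{equation}\label{vt}
\Prob(K(X)\leq u)\leq u\qquad\text{for all }0\leq u\leq1 .
\end{equation}
The inequality in (b) therefore follows from the deterministic claim
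\begin{equation}\label{claim}
T(x)\geq\lambda\quad\Longrightarrow\quad K(x)\leq\alpha,\ \text{ with equality only if }x\in V .
\end{equation}

Let $E_0,\dots,E_n$ be independent standard exponential variables. We may take $D_j=E_j/(E_0+\dots+E_n)$. With the convention $x_0=0$, this gives
\[
K(x)=\Prob\Big(\sum_{j=0}^n a_jE_j\leq0\Big),\qquad a_j=x_j-1 .
\]
Coordinates equal to $1$ drop out of this sum. Hence, if $x$ has $m$ coordinates equal to $c>1$, $k-m$ equal to $0$, and $n-k$ equal to $1$, then
\begin{equation}\label{beta}
K(x)=\Prob\big(\mathrm{Beta}(m,k+1-m)\leq 1/c\big)=1-F_{k,m-1}(1/c).
\end{equation}
In particular, $K=\alpha$ on $V$.

Suppose that some coordinate of $x$ exceeds $1$. Let $g(b)$ be the density at $0$ of $\sum_j a_jE_j+bE$, where $E$ is one more independent standard exponential variable. The function $g$ depends on $x$. By Lemma \ref{aux1} in the Appendix, $g$ is positive, $K$ is continuously differentiable near $x$, and
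\begin{equation}\label{ids}
\frac{\partial K}{\partial x_j}=-g(a_j),\qquad \sum_{j=0}^n a_j\,g(a_j)=0,\qquad \sum_{j=0}^n g(a_j)=n\,g(0).
\end{equation}
By Lemma \ref{aux2} in the Appendix,
\begin{equation}\label{uni}
\text{if } b<b' \text{ and } g(b)\leq g(b'),\text{ then } g \text{ is strictly increasing on }(-\infty,b].
\end{equation}

\medskip\noindent\emph{Step 2: proof of (\ref{claim}).}
Let $T(x)\geq\lambda$. By symmetry, assume $x_1\geq\dots\geq x_n$. Define
\[
z=\frac{\lambda}{T(x)}\,(x_m,\dots,x_m,x_{m+1},\dots,x_n),
\]
so that $z\leq x$ coordinatewise and $T(z)=\lambda$. We have $z_m>1$, since otherwise
\[
T(z)\leq m+\rho(n-m)<m+\rho(n+1-m)\leq\lambda .
\]
By (\ref{ids}), applied along the segment from $z$ to $x$, we get $K(x)\leq K(z)$, with equality only if $x=z$. If $m=n$ or $z_{m+1}=0$, then $z\in V$ and we are done. So assume that $z_{m+1}>0$.

We now lower the last $n-m$ coordinates to $0$, largest first, and raise the first $m$ so that $T$ stays fixed. For $0\leq t\leq z_{m+1}$, let $y(t)$ have coordinates
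\begin{equation}\label{path}
y_j(t)=\min\{z_j,t\}\quad(j>m),\qquad
y_j(t)=c(t)=\frac1m\Big(\lambda-\rho\sum_{l>m}\min\{z_l,t\}\Big)\quad(1\leq j\leq m).
\end{equation}
Then $y(z_{m+1})=z$ and $y(0)\in V$. Also $c(t)\geq z_m>1$, and $c(t)>t$ for $t<z_{m+1}$.

Fix $t\in(0,z_{m+1})$ different from every $z_j$. Write $c=c(t)$, and let $N\geq1$ be the number of indices $j>m$ with $z_j>t$. Since $c'(t)=-\rho N/m$, the first identity in (\ref{ids}) gives
\begin{equation}\label{der}
\frac{d}{dt}K(y(t))=-N\big(g(t-1)-\rho\,g(c-1)\big),
\end{equation}
where $g$ and the $a_j$ now belong to the point $y(t)$. We show that this derivative is negative.

Suppose instead that
\begin{equation}\label{contra}
g(t-1)\leq\rho\,g(c-1).
\end{equation}
Since $\rho\leq1$, it follows from (\ref{uni}) that $g$ is strictly increasing on $(-\infty,t-1]$. Let $J=\{0,m+1,\dots,n\}$. The numbers $a_j$ with $j\in J$ lie in $[-1,t-1]$, and they include both $a_0=-1$ and $a_{m+1}=t-1$. Let $\bar g$ be the average of $g(a_j)$ over $J$, so that $0<\bar g\leq g(t-1)$. Then
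\[
\sum_{j\in J}a_jg(a_j)-\bar g\sum_{j\in J}a_j=\frac1{2|J|}\sum_{j,l\in J}(a_j-a_l)\big(g(a_j)-g(a_l)\big)>0 .
\]
Moreover, by (\ref{path}) and the definition of $\rho$,
\[
\rho\sum_{j\in J}a_j=(\lambda-mc)-\rho(n+1-m)\geq-m(c-1).
\]
Combining these two inequalities with (\ref{contra}) and $c>1$, we obtain
\[
\sum_{j\in J}a_jg(a_j)>-\frac{m(c-1)}{\rho}\,\bar g\geq-\frac{m(c-1)}{\rho}\,g(t-1)\geq-m(c-1)\,g(c-1).
\]
The remaining $m$ coefficients all equal $c-1$. Hence $\sum_{j=0}^na_jg(a_j)>0$, which contradicts the second identity in (\ref{ids}).

Thus the continuous function $K(y(t))$ is strictly decreasing, and $K(z)<K(y(0))=\alpha$. This proves (\ref{claim}), and with it the inequality in (b).

\medskip\noindent\emph{Step 3: equality.}
If every $X_i$ has the stated law, then $T(X)\geq\lambda$ exactly when at least $m$ of the variables are non-zero. So equality holds. Conversely, suppose that $\Prob(T(X)\geq\lambda)=\alpha$.

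Assume first that each $X_i$ has mean one and at most two values. Let $U$ be the finite set of possible values $x$ of $X$ with $T(x)\geq\lambda$. Fix $i$, and suppose that $X_i$ does not take both of the values $0$ and $\lambda/m$. Replace $X_i$ by $1+\theta(X_i-1)$, with $\theta$ close to $1$ chosen as follows.
\begin{itemize}
\item If $\lambda/m$ is not a value of $X_i$, take $\theta<1$. Every $x\in U\cap V$ has $x_i=0$, and this coordinate increases.
\item Otherwise $0$ is not a value of $X_i$, and we take $\theta>1$. Every $x\in U\cap V$ has $x_i=\lambda/m>1$, and this coordinate increases.
\end{itemize}
In both cases the new variable is non-negative and has mean one. By (\ref{ids}), the value of $K$ drops strictly below $\alpha$ at the images of the points of $U\cap V$. By (\ref{claim}) and continuity, it stays below $\alpha$ at the images of the other points of $U$. The new random vector $X'$ therefore satisfies $\Prob(K(X')\leq u)\geq\alpha$ for some $u<\alpha$, contradicting (\ref{vt}). So each $X_i$ takes the values $0$ and $\lambda/m$, and its mean determines its law.

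Next, let the $X_i$ be arbitrary with mean one. The law of each is a mixture of mean-one laws on $[0,\infty)$ with at most two atoms.\footnote{Keep the atom at $1$, if there is one. Choose a pair of values $v<1<w$ with weight proportional to $(w-v)\Prob(X_i\in dv)\Prob(X_i\in dw)$, and use the mean-one law on $\{v,w\}$.} Choose the components independently. The conditional probability of $T(X)\geq\lambda$ is at most $\alpha$, and its average is $\alpha$, so it equals $\alpha$ almost surely. By the previous case, almost every component is the stated law. Hence so is the law of $X_i$.

Finally, suppose only that $\mathbb E[X_i]\leq1$. Since $T$ is non-decreasing, equality also holds for the variables $X_i+1-\mathbb E[X_i]$. Each of these then has an atom at $0$, which forces $\mathbb E[X_i]=1$.
\end{proof}

For $m<n$, the constants $X_i=1$ show that (b) fails if $\rho$ is replaced by $(\lambda-m)/(n-m)$. So for $\lambda\leq n+1$ the weight $\rho$ is best possible up to the factor $1+1/(n-m)$.

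We next return to Feige's threshold and find the analogues of the constant $1/e$. Let
\[
\gamma_m=e^{-m}\sum_{k=0}^{m-1}\frac{m^k}{k!},\qquad\text{so that}\quad \gamma_1=\frac1e,\quad\gamma_2=\frac3{e^2}\approx0.406,\quad\gamma_3=\frac{17}{2e^3}\approx0.423 .
\]
By the central limit theorem, $\gamma_m\to1/2$. The monotonicity statements below are known \cite{arab,ego}. We include them because they now follow without calculation.

\begin{proposition}\label{p2}
Under the assumptions of Proposition \ref{p1},
\[
\Prob(W_m<n+1)\geq h(n,m)>\gamma_m ,
\]
and $\gamma_m$ is the best constant that does not depend on $n$. Moreover, $h(n,m)$ is strictly increasing in $m$ and strictly decreasing in $n$.
\end{proposition}

\begin{proof}
The first inequality is Proposition \ref{p1} with $\lambda=n+1$. For $m<n$, take the variables that are extremal for $W_{m+1}$. They are not extremal for $W_m$, so
\[
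h(n,m)<\Prob(W_m<n+1)\leq\Prob(W_{m+1}<n+1)=h(n,m+1).
\]
Now take the $n$ variables that are extremal for $W_m$, and add $X_{n+1}=1$. If at least $m$ of the first $n$ are non-zero, the new Winsorized sum is at least $n+2$. Otherwise it is at most $n+1$. So it is less than $n+2$ with probability $h(n,m)$. These $n+1$ variables are not extremal, and therefore $h(n,m)>h(n+1,m)$. Finally, $h(n,m)\to\gamma_m$ as $n\to\infty$, by the Poisson limit theorem.
\end{proof}

This also gives a meaning to the differences $d(m)=h(n,m+1)-h(n,m)$ studied in \cite{ego}. With $h(n,0)=0$ and $h(n,n+1)=1$, they form a probability distribution on $\{0,\dots,n\}$. Let $M$ be the number of indices $m$ for which $W_m\geq n+1$. Since $M<m$ exactly when $W_m<n+1$, the distribution $d$ is the least upper bound, in the stochastic order, of all possible laws of $M$.

When $m<n$, part (a) of Proposition \ref{p1} fails for $\lambda$ slightly above $n$, because it then pays to make some variables constant. We find the sharp bound at every threshold above $n$ for a class that contains all integer-valued variables and all mean-one variables with values $0$ and $x_i$, where the $x_i$ may differ.

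\begin{proposition}\label{p3}
Let $1\leq m\leq n$, and let $X_1,\dots,X_n$ be independent random variables with values in $\{0\}\cup[1,\infty)$ and $\mathbb E[X_i]\leq1$. Then, for every $\delta>0$,
\[
\Prob(W_m<n+\delta)\geq\min_{m\leq k\leq n}F_{k,m-1}\left(\frac m{k+\delta}\right).
\]
The bound is attained in this class.
\end{proposition}

\begin{proof}
Let $k$ of the variables take the values $0$ and $(k+\delta)/m$, with mean one, and let the others equal $1$. If at least $m$ of the first $k$ are non-zero, then $W_m\geq n+\delta$. Otherwise $W_m\leq n$. So each term of the minimum is attained.

For the inequality, let $x$ have coordinates in $\{0\}\cup[1,\infty)$, in decreasing order, and suppose that $\lambda:=W_m(x)\geq n+\delta$. By (\ref{vt}), it is enough to show that
\begin{equation}\label{goal}
K(x)\leq1-F_{k,m-1}\left(\frac m{k+\delta}\right)\qquad\text{for some }m\leq k\leq n .
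\end{equation}
Put $z=(x_m,\dots,x_m,x_{m+1},\dots,x_n)$. Then $K(x)\leq K(z)$, and $z_m>1$ because $\lambda>n$.

If $m<n$ and $z_{m+1}>1$, follow the path (\ref{path}) with $\rho=1$, but only for $1\leq t\leq z_{m+1}$. Formula (\ref{der}) still holds. Suppose that $g(t-1)\leq g(c-1)$ for some $t\in(1,z_{m+1})$. Every non-zero coordinate $y_j$ of $y(t)$ lies in $[1,t]$ or equals $c$, so (\ref{uni}) gives $g(y_j-1)\geq g(0)$. Adding the last two identities in (\ref{ids}), we get
\[
n\,g(0)=\sum_{j=0}^n y_j\,g(y_j-1)\geq g(0)\sum_{j=0}^n y_j=\lambda\,g(0),
\]
which is impossible since $\lambda>n$. Hence the derivative in (\ref{der}) is negative, and $K(z)\leq K(y(1))$.

In all cases, then, $K(x)\leq K(y)$ for a vector $y$ with sum $\lambda$, whose first $m$ coordinates have a common value $c>1$ and whose other coordinates are $0$ or $1$. If $n-k$ of them are $1$, then $mc=\lambda-(n-k)\geq k+\delta$. Now (\ref{goal}) follows from (\ref{beta}), since $F_{k,m-1}$ is decreasing.
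\end{proof}

For $m=1$, Ling's theorem \cite{ling} gives Proposition \ref{p3} with no restriction on the values. For $1<m<n$ and $0<\delta<1$, we have not been able to remove the restriction, and we leave this open.

\section*{Acknowledgements}
The plan of bounding $K$ on an event and then applying (\ref{vt}) is taken from \cite{fu} and \cite{nie}. For $m=1$ and $\lambda\geq n+1$, the inequality in (\ref{claim}) is the step that \cite{fu} deduces from Gr\"unbaum's inequality \cite{gru} and its extension in \cite{let}. The technique of differentiating a weighted gamma sum by adding an exponential term, and then using unimodality, comes from \cite{bock,sze,yu}. The two lemmas below are versions of it, and we prove them for completeness.

\section*{Appendix}

Throughout, $a_0,\dots,a_n$ are real numbers, at least one positive and at least one negative, and $Y=\sum_{j=0}^na_jE_j$. Let $\phi$ be the density of $-Y$. It is log-concave, being a convolution of log-concave densities. It is positive on $\mathbb R$, because both signs occur among the $a_j$. In particular, $\phi$ is unimodal and locally Lipschitz, and it tends to $0$ at $\pm\infty$. The density of $Y+bE$ at $0$ is
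\[
g(b)=\int_0^\infty\phi(bu)e^{-u}\,du ,
\]
which is a positive continuous function of $b$.

\begin{lemma}\label{aux1}
The function $G(a)=\Prob(Y\leq0)$ is continuously differentiable, and
\[
\frac{\partial G}{\partial a_j}=-g(a_j),\qquad\sum_{j=0}^na_jg(a_j)=0,\qquad\sum_{j=0}^ng(a_j)=n\,g(0).
\]
\end{lemma}

\begin{proof}
The characteristic functions of $Y$ and $Y+bE$ are
\[
\chi(s)=\prod_{j=0}^n\frac1{1-\ii a_js},\qquad\chi_b(s)=\frac{\chi(s)}{1-\ii bs}.
\]
At least two of the $a_j$ are non-zero, so $|\chi_b(s)|\leq|\chi(s)|\leq C/(1+s^2)$, with $C$ locally uniform in $a$. The inversion formulas give
\[
G(a)=\frac12-\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Im}\chi(s)}{s}\,ds,\qquad g(b)=\frac1{2\pi}\int_{\mathbb R}\chi_b(s)\,ds .
\]
Since $\partial\chi/\partial a_j=\ii s\chi_{a_j}$, dominated convergence proves the differentiability of $G$ and the first identity. Differentiating in $s$, we also have
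\[
\ii\sum_{j=0}^na_j\chi_{a_j}(s)=\chi'(s),\qquad\sum_{j=0}^n\chi_{a_j}(s)=n\chi(s)+\big(s\chi(s)\big)'.
\]
Both $\chi(s)$ and $s\chi(s)$ vanish at $\pm\infty$. Integrating over $\mathbb R$ gives the other two identities.
\end{proof}

\begin{lemma}\label{aux2}
There is $b^*\in[-\infty,\infty]$ such that $g$ is strictly increasing to the left of $b^*$ and strictly decreasing to the right of $b^*$. In particular, (\ref{uni}) holds.
\end{lemma}

\begin{proof}
Let $u_0$ be a mode of $\phi$. Replacing $Y$ by $-Y$ replaces $g(b)$ by $g(-b)$, so we may assume that $u_0\geq0$. For $b<0$, integration by parts gives
\[
g(b)=\phi(0)-\int_{-\infty}^0e^{-|u|/|b|}\phi'(u)\,du .
\]
On $(-\infty,0)$ the function $\phi'$ is non-negative and has positive integral. So $g$ is strictly increasing on $(-\infty,0]$.

For $b>0$, we have $g(b)=\phi(0)+\int_0^\infty e^{-u/b}\phi'(u)\,du$, and therefore
\[
b^2e^{u_0/b}g'(b)=\int_0^\infty u\,e^{(u_0-u)/b}\phi'(u)\,du .
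\]
As $b$ increases, the exponential factor decreases for $u<u_0$, where $\phi'\geq0$. It increases strictly for $u>u_0$, where $\phi'\leq0$ and $\phi'$ has negative integral. Hence the right side is strictly decreasing in $b$. So $g'$ has at most one zero in $(0,\infty)$, and can change sign there only from positive to negative. This proves the first statement. If $b<b'$ and $g(b)\leq g(b')$, then $b<b^*$, which gives (\ref{uni}).
\end{proof}

\end{document}
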